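# Neural Tangent Kernel Analysis of Deep Networks at the Minimum Scale and Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Lee, Choi, Ryu, and No proved that the neural tangent kernel of a deep ReLU network of width $d_{\rm in}+d_{\rm out}+1$ is asymptotically constant on bounded time intervals, provided an initialization scale $C_L$ grows faster than the square of the depth $L$. We determine exactly how far the scale and the width can be lowered. For their initialization, the theorem holds if and only if $C_L\to\infty$. With the quadratic loss it then holds for all time, and gradient descent converges to zero loss at an explicit finite depth. Over all initializations, the smallest width at which the theorem holds is $\max(d_{\rm in},d_{\rm out}+1)$. At this width, every continuous positive semidefinite kernel occurs as the limit.

## 1 Introduction

Deep networks of bounded width are universal approximators, and in several settings the smallest width with this property is known exactly. Much less is known about the width at which such networks can be trained, since most convergence proofs require a layer whose size grows with the dataset.

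Lee et al. (2022) showed that depth alone can place a multilayer perceptron (MLP) in the neural tangent kernel (NTK) regime. Their theorem leaves three gaps. It assumes $C_L/L^2\to\infty$, while their experiments succeed with $C_L=4$ at $L=4000$. It covers bounded time intervals, so zero loss is obtained only for the limiting kernel flow. Finally, its width can be twice the minimum needed for approximation.

We close these three gaps, with matching necessary conditions for the scale and the width.

### 1.1 Prior works

The NTK was introduced by Jacot et al. (2018). Du et al. (2019) and Oymak and Soltanolkotabi (2020) proved convergence for wide networks of finite size. Chizat et al. (2019) showed that a large output scale linearizes the training of a fixed smooth model. This suggests the condition $C_L\to\infty$, but does not give estimates for nonsmooth networks of growing depth.

In approximation theory, Hanin and Sellke (2017) and Kidger and Lyons (2020) used narrow networks that carry the input and a partial output through every layer. Park et al. (2021) replaced the input by a scalar code and found the minimum ReLU width $\max(d_{\rm in}+1,d_{\rm out})$ for $L^p$ approximation on the whole space. On a cube the minimum is $\max(d_{\rm in},d_{\rm out},2)$, by Cai (2023) for leaky ReLU and Kim et al. (2024) for ReLU. These results do not address training.

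For networks with skip connections, E et al. (2019) proved that large depth yields convergence of gradient descent and closeness to a random feature model. Cont et al. (2022) treated residual networks of constant width with nearly orthogonal inputs and small initial loss. Chizat (2025) obtained tight infinite-depth error bounds for residual networks over a fixed number of steps. Without skip connections, Chatterjee (2022) proved convergence at fixed width for smooth activations and linearly independent inputs. On kernel design, Simon et al. (2022) realized every positive semidefinite dot-product kernel at infinite width by choosing the activation.

To our knowledge, the theorem of Lee et al. (2022) remains the strongest kernel limit for the training of ReLU MLPs of bounded width.

### 1.2 Contribution

Section 3 keeps the network of Lee et al. unchanged and sharpens its analysis. Section 4 changes the initialization to reach the minimum width.

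| | Lee et al. (2022) | This work |
|---|---|---|
| Scale | $C_L/L^2\to\infty$ | $C_L\to\infty$, necessary for their initialization (Theorems 1, 3) |
| Width | $d_{\rm in}+d_{\rm out}+1$ | $\max(d_{\rm in},d_{\rm out}+1)$, necessary (Theorems 4, 5) |
| Limit kernel | one fixed kernel | any continuous positive semidefinite kernel (Theorem 4) |
| Training | gradient flow, bounded time | gradient flow or descent, all time (Theorems 2, 4) |
| Zero loss | limiting flow, assuming a positive definite kernel | finite network, any distinct inputs (Theorem 2) |

The improvements hold together: Theorem 4 gives the minimum width for every sequence $C_L\to\infty$ and for all time. The lower bound also separates the kernel regime from approximation. When $d_{\rm out}\ge\max(d_{\rm in},2)$, the kernel regime needs exactly one more neuron per layer than $L^p$ approximation on a cube.

## 2 Preliminaries and notation

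Abbreviate $d=d_{\rm in}$ and $m=d_{\rm out}$. The ReLU is $\sigma$, the all-ones vector is $\mathbf 1$, and $\|\cdot\|$ is the Euclidean or operator norm. Inputs lie in $\mathcal X=[0,\infty)^d$, so zero entries are allowed. The training inputs $x_1,\dots,x_N$ are distinct, and $\|f\|_{p^{in}}^2=\frac1N\sum_i\|f(x_i)\|^2$. The symbols $\overset p\to$ and $O_p$ denote convergence and boundedness in probability as $L\to\infty$.

**Neural tangent kernel.** An MLP of depth $L\ge2$ is given by
$$f^1=W^1x+b^1,\qquad f^l=W^l\sigma(f^{l-1})+b^l,\qquad f_\theta(x)=f^L\in\mathbb R^m .$$
Its width is the size of its largest hidden layer. All parameters are trained, and a subscript $0$ marks values at the initialization $\theta_0$.

Fix a scale $C=C_L>0$. Define the gates $D^l=\operatorname{diag}(1\{f^l>0\})$ and
$$h^0=\frac{(x,1)}C,\qquad h^l=\frac{(\sigma(f^l),1)}C,\qquad G^L=I_m,\qquad G^l=G^{l+1}W^{l+1}D^l .$$
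In the variable $\vartheta=\sqrt L\,C(\theta-\theta_0)$, backpropagation gives the Jacobian
$$J_\theta(x)=L^{-1/2}\big[\,G^1\otimes(h^0)^\top,\ \dots,\ G^L\otimes(h^{L-1})^\top\big].\tag{1}$$
The scaled NTK is $\tilde\Theta_\theta(x,x')=J_\theta(x)J_\theta(x')^\top$. We write $\tilde\Theta_t$ when $\theta=\theta(t)$.

**Gradient flow and gradient descent.** The loss $\mathcal L$ is a continuously differentiable function of the training outputs. Let $\delta_t(x_i)=N\nabla_{f(x_i)}\mathcal L$, evaluated at $f_{\theta(t)}$. Training with the learning rate $1/(LC^2)$ of Lee et al. reads
$$\partial_t\vartheta=-g_t,\qquad g_t=\frac1N\sum_iJ_{\theta(t)}(x_i)^\top\delta_t(x_i).\tag{2}$$

We treat all step sizes $\eta\ge0$ together. For $\eta>0$, time runs over multiples of $\eta$, the symbol $\partial_ta_t$ means $(a_{t+\eta}-a_t)/\eta$, and $\int_0^Ta_t\,dt$ means $\eta\sum_{t<T}a_t$. This is gradient descent.

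The case $\eta=0$ is gradient flow. Since $J_\theta$ is discontinuous, we read it as a differential inclusion. The path is absolutely continuous, and (2) holds for almost every $t$ with $J_{\theta(t)}(x_i)$ replaced by a matrix lying in the closed convex hull of $\{J_\theta(x_i):\theta\in O\}$ for every neighborhood $O$ of $\theta(t)$. Solutions exist and continue as long as they stay bounded (Filippov, 1988). They include all ordinary solutions, and our results hold for each of them.

For $T\in(0,\infty]$, put
$$A_T=\int_0^T\|\delta_t\|_{p^{in}}\,dt .$$

**Kernel gradient flow.** The quadratic loss is $\mathcal L(f)=\frac1{2N}\sum_i\|f(x_i)-y_i\|^2$, and we assume $Y=(\frac1N\sum_i\|y_i\|^2)^{1/2}>0$. For a positive semidefinite scalar kernel $k$, let
$$K=\tfrac1N[k(x_i,x_j)]_{i,j},\qquad\lambda=\lambda_{\min}(K).$$
We call $k$ strictly positive definite if $\lambda>0$ for all finite sets of distinct inputs. The kernel dynamics, with the same $\eta$, are
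$$F_0=0,\qquad\partial_tF_t(x)=-\frac1N\sum_ik(x,x_i)\big(F_t(x_i)-y_i\big).$$
If $\lambda>0$ and $\eta\|K\|\le1$, this linear system converges to the kernel regression predictor $f_{\rm ntk}(x)=\frac1N\sum_{i,j}k(x,x_i)(K^{-1})_{ij}y_j$.

## 3 NTK analysis at the minimum scale

### 3.1 Initialization

This section uses the initialization of Lee et al. (2022). Each hidden layer has an input channel of $d$ neurons, one feature neuron, and an output channel of $m$ neurons. For $2\le l\le L-1$,
$$W_0^1=\begin{bmatrix}CI_d\\u^1\\0\end{bmatrix},\qquad W_0^l=\begin{bmatrix}I_d&0&0\\u^l&0&0\\0&0&I_m\end{bmatrix},\qquad W_0^L=E:=\begin{bmatrix}0&0&I_m\end{bmatrix},$$
$$b_0^1=(0,v^1,C\mathbf 1),\qquad b_0^l=(0,v^l,0),\qquad b_0^L=-C\mathbf 1 .$$
The rows $u^l\sim\mathcal N(0,\rho^2I_d/d)$ and the scalars $v^l\sim\mathcal N(0,C^2\beta^2)$ are independent, with $\rho,\beta>0$ fixed. Thus $f_{\theta_0}=0$.

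The limit kernel is
$$k_\infty(x,x')=x^\top x'+m+\mathbb E\big[\sigma(ux+v)\,\sigma(ux'+v)\big],$$
where $(u,v)$ has the law of $\omega^l=[u^l,\ v^l/C]$. The formula in Lee et al. has $1$ in place of $m$. Each neuron of the output channel contributes $1$, so the two agree for scalar outputs. Throughout this section, $k=k_\infty$.

Fix any bound $B$ on the norms of the training and test inputs. Set $U_0=1$ and
$$U_l=(1+\|\omega^l\|^2)^{1/2},\qquad M^2=\frac1L\sum_{l=0}^{L-1}U_l^2,\qquad\xi^2=(B^2+1)\max(1,C^{-2})+m .$$
Then $M\ge1$ and $M^2\overset p\to1+\rho^2+\beta^2$.

### 3.2 Convergence in infinite-depth limit

Theorem 1 bounds the change of the kernel at every depth, for a general loss.

**Theorem 1 (Invariance of scaled NTK).** *Let $T\in(0,\infty]$. If $C\ge9\xi^2M^2A_T$, then for all $t\le T$ and all inputs $x,x'$ of norm at most $B$,*
$$\|\tilde\Theta_t(x,x')-\tilde\Theta_0(x,x')\|\le\frac{27\,\xi^3M^4A_T}{C}.$$
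*In particular, if $C_L\to\infty$ and $A_T=O_p(1)$, then*
$$\sup_{t\le T}\|\tilde\Theta_t(x,x')-k_\infty(x,x')I_m\|=O_p\big(C_L^{-1}+L^{-1/2}\big).$$

Theorem 2 shows that the finite network converges. For this, the scale need not grow with the depth at all.

**Theorem 2 (Trainability at finite depth).** *The kernel $k_\infty$ is strictly positive definite. Consider the quadratic loss, and let $\chi=\xi^2/\lambda$ and $\tau\in(0,1)$. There is a constant $c_\star$, depending only on $\rho$ and $\beta$, such that if*
$$L\ge c_\star\chi\log(2+\chi)\log(2N/\tau),\qquad C\ge\max(1,c_\star\chi Y),\qquad\eta\le\frac1{c_\star\xi^2},$$
*then with probability at least $1-\tau$ the parameters converge, $A_\infty\le12Y/\lambda$, and*
$$\mathcal L(f_{\theta(t)})\le e^{-\lambda t/6}\mathcal L(f_{\theta_0})\qquad\text{for all }t .$$
*If $L\to\infty$ and $C_L\to\infty$ with the data and $\eta$ fixed, then*
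$$\sup_{t\ge0}\|f_{\theta(t)}(x)-F_t(x)\|=O_p\big(C_L^{-1}+L^{-1/2}\big).$$
*The fully trained network is therefore within the same distance of $f_{\rm ntk}(x)$.*

Theorem 3 shows that neither the condition $C_L\to\infty$ nor the rate $1/C$ can be improved. It applies, for example, to every dataset with one-hot labels.

**Theorem 3 (Necessity of a diverging scale).** *Consider gradient flow on the quadratic loss, with entrywise nonnegative labels, and let $\bar y=\frac1N\sum_i\mathbf 1^\top y_i>0$. For all $C_0,M_0>0$ there is $t_0>0$, independent of $L$ and $C$, such that*
$$\|\tilde\Theta_t(x,x)-\tilde\Theta_0(x,x)\|\ge\frac{\bar y\,t}{5C}$$
*whenever $t\le t_0$, $L\ge3$, $C\ge C_0$, $M\le M_0$, and $\|x\|\le B$. Consequently, $\tilde\Theta_t$ converges in probability to a time-independent kernel on some interval $[0,T]$ with $T>0$ if and only if $C_L\to\infty$.*

**Generalizations.** For the convolutional network of Lee et al. (2022, Section 4), the scaled NTK also changes by $O_p(1/C_L)$ whenever $C_L\to\infty$ and $A_T=O_p(1)$. The proof is in Appendix B.2.

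### 3.3 Proof outline

Lee et al. prove that no gate changes during training, using a union bound over all layers. We allow gates to change. Their weight matrices satisfy
$$W_0^lDW_0^{l-1}=W_0^lD\qquad(3\le l\le L-1)$$
for every diagonal matrix $D$. A product of any number of these matrices with arbitrary gates is therefore no larger than its first factor.

Moreover, the initial backward pass runs through the output channel alone. Only the gates of that channel must stay open, and their pre-activations start at $C$. Two discrete Grönwall estimates then give $\|J_\theta-J_{\theta_0}\|=O(\|\vartheta\|/C)$, uniformly in $L$. Theorems 1 and 2 follow because training keeps $\vartheta$ bounded. For Theorem 3, we expand the same recursions to first order and show that the leading terms have a common sign.

## 4 NTK analysis at the minimum width

Fix a continuous positive semidefinite kernel $k$ on $\mathcal X$, for instance $k_\infty$, and let
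$$w_\star=\max(d,m+1).$$
A layer of this width has no room for separate input and output channels. We encode the input as a scalar, following Park et al. (2021), and store the code in the output channel itself.

### 4.1 Initialization

We use two facts about narrow networks.

- ReLU MLPs of width $\max(d,2)$ are dense in $L^1([0,1]^d,\mathbb R)$ (Kim et al., 2024, Theorem 1). By rescaling, the same holds on every cube.
- An MLP of width $m+1$ can apply any continuous piecewise linear function to each of $m$ bounded coordinates (Lemma 9 in Appendix C).

Fix an integer $n\ge1$. Partition $[0,n+1)^d$ into $P$ half-open cubes of side $1/n$, with lower corners $a_1,\dots,a_P$. Give cube $j$ the code $c_j=j/(nP)\in(0,1/n]$. Choose $\Phi\in\mathbb R^{P\times P}$ with no zero entry such that
$$\Big|\frac1P\sum_{r=1}^P\Phi_{ir}\Phi_{jr}-k(a_i,a_j)\Big|\le\frac1n\qquad\text{for all }i,j.\tag{3}$$
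A small perturbation of the square root of $P[k(a_i,a_j)]_{i,j}$ has these properties.

The network is the concatenation
$$\text{encoder}\to\text{run }1\to\text{connector }1\to\cdots\to\text{run }P\to\text{connector }P .$$
The output layer of each part except the last becomes a hidden ReLU layer.

**Encoder.** Approximate in $L^1$ the step function equal to $j$ on cube $j$. By Markov's inequality, we may take the error to be at most $1/3$ outside an exceptional set of measure at most $n^{-d-1}$. Compose with a piecewise linear function equal to $c_j$ on $[j-\frac13,j+\frac13]$, and output $m$ copies of the result. Through the first bias, shift the input by a uniform random vector $\zeta\in[0,1/n)^d$.

Call $x\in[0,n]^d$ *good with index $j$* if $x+\zeta$ lies in cube $j$ and outside the exceptional set. The encoder then outputs $c_j\mathbf 1$, and $\|x-a_j\|\le\sqrt d/n$. The density of $\zeta$ is $n^d$, so each $x\in[0,n]^d$ is good with probability at least $1-1/n$.

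**Connectors.** Connector $r$ is the network of Lemma 9 that applies a continuous piecewise linear function $\psi_r:[0,2]\to\mathbb R$ to each coordinate. No code is a breakpoint, and
$$\psi_r(c_j)=c_j,\quad\psi_r'(c_j)=\frac{\Phi_{jr}}{\Phi_{j,r+1}}\quad(r<P),\qquad\psi_P(c_j)=0,\quad\psi_P'(c_j)=\Phi_{jP}.\tag{4}$$
The weights and biases of the final output layer are then multiplied by $C$.

**Runs.** Run $r$ consists of $\ell_r$ layers with weight $I_m$ and bias $0$. The encoder and connectors have a total depth $L_n$ that does not depend on $L$. The remaining $L-L_n$ layers are divided as evenly as possible among the runs.

Every hidden layer has at most $w_\star$ neurons. For a uniform width, one can add neurons with zero weights and bias $-1$, which never activate and receive no gradient. Finally, we let $n=n(L)\to\infty$ slowly, as specified in Appendix C.2. The initialization does not depend on the data.

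### 4.2 Convergence in infinite-depth limit

With $k=k_\infty$, Theorem 4 gives the MLP limit theorems of Lee et al. at width $w_\star$.

**Theorem 4 (Every kernel at width $w_\star$).** *Let $C_L\to\infty$ at any rate, and initialize the MLP as in Section 4.1. For all $x,x'\in\mathcal X$, the following hold.*

*(a) With probability tending to one, $f_{\theta_0}(x)=0$. If $T\in(0,\infty]$ and $A_T=O_p(1)$, then*
$$\sup_{t\le T}\|\tilde\Theta_t(x,x')-k(x,x')I_m\|\overset p\to0 .$$

*(b) Consider the quadratic loss with $\lambda>0$ and $\eta\le1/(4\max_ik(x_i,x_i))$. With probability tending to one, the parameters converge, $A_\infty\le12Y/\lambda$, and $\mathcal L(f_{\theta(t)})\le e^{-\lambda t/6}\mathcal L(f_{\theta_0})$ for all $t$. Moreover,*
$$\sup_{t\ge0}\|f_{\theta(t)}(x)-F_t(x)\|\overset p\to0 .$$

Theorem 5 shows that no initialization or learning rate achieves this with fewer neurons.

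**Theorem 5 (Necessity of width $w_\star$).** *Let $k$ be continuous and strictly positive definite. Consider any sequence of randomly initialized ReLU MLPs of width at most $w$, with arbitrary depths and scales, trained by gradient flow on the quadratic loss. Suppose that*
$$\tilde\Theta_t(x,x')\overset p\to k(x,x')I_m\qquad\text{and}\qquad f_{\theta(t)}(x)\overset p\to F_t(x)$$
*for every training set in $(0,\infty)^d$, every fixed $t\ge0$, and all $x,x'\in(0,\infty)^d$. Then $w\ge\max(d,m+1)$.*

As in Lee et al., convergence is in probability at each input. This is why Theorem 4 is consistent with the lower bound $d+1$ for uniform approximation (Hanin and Sellke, 2017).

### 4.3 Proof outline

In Section 3, the features of the kernel come from the forward pass. In Theorem 4 they come from the backward pass. The slopes in (4) telescope, so a perturbation in run $r$ reaches the output multiplied by $C\Phi_{jr}$. Each layer of that run thus contributes approximately $\Phi_{ir}\Phi_{jr}/L$ to the kernel, and (3) gives the limit. The encoder and connectors are also trained, but they make up a vanishing fraction of the layers.

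The main part of Theorem 5 excludes width $m$. Consider the last layer in which some training input has a closed gate. At that input, one output direction is insensitive to this layer and all earlier ones. All later layers act on the training set by a single invertible affine map. A row of the kernel matrix must therefore be an affine function of the network outputs, and we choose labels for which this is impossible.

## 5 Conclusion

The infinite-depth NTK theorem holds at width $\max(d_{\rm in},d_{\rm out}+1)$ and at no smaller width. For the initialization of Lee et al., it holds exactly when the scale diverges, while a sufficiently large constant scale already gives convergence to zero loss.

Our results have two limitations. Theorem 4 gives no rate, and its construction uses a number of layers exponential in $d_{\rm in}$; the quantitative bounds of Theorem 2 concern the original width. Also, Theorems 3 and 5 delimit the kernel regime only. They do not exclude successful training at smaller scales or widths by other mechanisms.

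## A Preliminaries

The two lemmas below adapt the arguments of Chizat et al. (2019) and Oymak and Soltanolkotabi (2020). We prove them in a form that allows discontinuous Jacobians.

Let $X$ be a set of inputs containing the training inputs. Write $J_0=J_{\theta_0}$, and let $\kappa\ge\sup_{x\in X}\|J_0(x)\|$. We call the network *$(R,\epsilon)$-stable* on $X$ if
$$\|J_\theta(x)-J_0(x)\|\le\epsilon\qquad\text{for all }x\in X\text{ and }\|\vartheta\|\le R .$$
While $\|\vartheta\|<R$, the matrices used in (2) then lie within $\epsilon$ of $J_0(x_i)$. This includes the differential inclusion, since norm balls are closed and convex.

### A.1 Bounded displacement

**Lemma 6.** *Suppose the network is $(R,\epsilon)$-stable on $X$.*

*(a) For $x\in X$, the map $\vartheta\mapsto f_\theta(x)-J_0(x)\vartheta$ is $\epsilon$-Lipschitz on $\{\|\vartheta\|\le R\}$.*

*(b) If $\epsilon\le\kappa$ and $2\kappa A_T<R$, then $\|\tilde\Theta_t-\tilde\Theta_0\|\le3\kappa\epsilon$ on $X\times X$ for all $t\le T$.*

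*Proof.* (a) For a Lipschitz function $a$ of one variable, $(\sigma\circ a)'=1\{a>0\}a'$ almost everywhere, because $a'=0$ almost everywhere on $\{a=0\}$. By induction over layers, (1) gives the derivative of $f_\theta(x)$ at almost every point of any segment in parameter space. Integrate along the segment.

(b) While $\|\vartheta\|<R$, we have $\|g_t\|\le2\kappa\|\delta_t\|_{p^{in}}$. The path up to a first exit before time $T$ would have length at most $2\kappa A_T<R$, so there is no such exit. The kernel therefore changes by at most $\epsilon(2\kappa+\epsilon)\le3\kappa\epsilon$. ∎

### A.2 Convergence for the quadratic loss

Let $\mathbf J_0$ be the vertical stack of the matrices $N^{-1/2}J_0(x_i)$, and let $\kappa_0=\max_i\|J_0(x_i)\|$. Put $\mathbf k(x)=N^{-1/2}(k(x,x_1),\dots,k(x,x_N))$. Both $\mathbf k(x)$ and $K$ act blockwise on $(\mathbb R^m)^N$.

**Lemma 7.** *Consider the quadratic loss with $f_{\theta_0}=0$ on $X$. Suppose $\mathbf J_0\mathbf J_0^\top\succeq s^2I$ with $s>0$, and $\eta\le1/(3\kappa_0^2)$. Suppose also that the network is $(3Y/s,\epsilon)$-stable on $X$ with $\epsilon\le s/9$.*

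*(a) The parameters converge, $A_\infty\le3Y/s^2$, and $\mathcal L(f_{\theta(t)})\le e^{-2s^2t/3}\mathcal L(f_{\theta_0})$.*

*(b) If $\lambda>0$, $\eta\|K\|\le1$, and $\|\tilde\Theta_0-kI_m\|\le\epsilon_0$ on $X\times X$, then for $x\in X$,*
$$\sup_{t\ge0}\|f_{\theta(t)}(x)-F_t(x)\|\le\big(1+2\|\mathbf k(x)K^{-1}\|\big)(\epsilon_0+3\kappa\epsilon)\frac{3Y}{s^2}.$$

*Proof.* (a) Let $\mathbf r=N^{-1/2}(f_{\theta(t)}(x_i)-y_i)_i$, so that $\|\mathbf r\|=\|\delta_t\|_{p^{in}}$ and $\|\mathbf r_0\|=Y$. Note that $s\le\|\mathbf J_0\|\le\kappa_0$. Inside the ball of radius $3Y/s$, stability and Lemma 6(a) give
$$\|g-\mathbf J_0^\top\mathbf r\|\le\epsilon\|\mathbf r\|,\qquad\|\partial_t\mathbf r+\mathbf J_0g\|\le\epsilon\|g\| .$$
Hence $\frac89s\|\mathbf r\|\le\|g\|\le\frac{10}9\kappa_0\|\mathbf r\|$ and $\|\partial_t\mathbf r\|\le\frac{10}9\kappa_0\|g\|$. Also,
$$\langle\mathbf r,\partial_t\mathbf r\rangle\le-\|g\|^2+2\epsilon\|\mathbf r\|\|g\|\le-\tfrac34\|g\|^2 .$$
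It follows that
$$\partial_t\|\mathbf r\|^2=2\langle\mathbf r,\partial_t\mathbf r\rangle+\eta\|\partial_t\mathbf r\|^2\le-\|g\|^2\le-\tfrac23s^2\|\mathbf r\|^2 .$$
When $\mathbf r\ne0$, this gives $-\partial_t\|\mathbf r\|\ge\|g\|^2/(2\|\mathbf r\|)\ge\frac49s\|g\|$. When $\mathbf r=0$, training has stopped. The path inside the ball thus has length at most $9Y/(4s)$, and the flow cannot leave the ball.

For gradient descent, each next step has length at most $\frac{10}9\eta\kappa_0Y\le Y/(2s)$. Since $\frac94+\frac12<3$, that step also lies inside the ball, and the estimates continue by induction.

Finite length implies convergence of the parameters. Finally, $A_\infty\le\frac9{8s}\cdot\frac{9Y}{4s}\le3Y/s^2$.

(b) The same estimates give
$$\partial_tf_{\theta(t)}(x)=-\mathbf k(x)\mathbf r+e_t(x),\qquad\|e_t(x)\|\le(\epsilon_0+3\kappa\epsilon)\|\mathbf r\| .$$
Let $q_t=f_{\theta(t)}-F_t$. Let $\mathbf q$ and $\mathbf e$ be the stacks of $q_t$ and $e_t$ on the training inputs, normalized by $N^{-1/2}$. Both $\int_0^\infty\|e_t(x)\|\,dt$ and $\int_0^\infty\|\mathbf e\|\,dt$ are at most $\mathcal E=(\epsilon_0+3\kappa\epsilon)A_\infty$.

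We have $\partial_t\mathbf q=-K\mathbf q+\mathbf e$. The homogeneous part is nonexpansive, so $\|\mathbf q\|\le\mathcal E$ at all times. Moreover,
$$\partial_t\big(q_t(x)-\mathbf k(x)K^{-1}\mathbf q\big)=e_t(x)-\mathbf k(x)K^{-1}\mathbf e .$$
Integration yields $\|q_t(x)\|\le(1+2\|\mathbf k(x)K^{-1}\|)\mathcal E$. ∎

## B Proof of Theorems at the minimum scale

Throughout this appendix, $X=\{x\in\mathcal X:\|x\|\le B\}$.

### B.1 Stability of the Jacobian

**Lemma 8.** *For the initialization of Section 3.1 and $x\in X$, we have $\|J_0(x)\|\le\xi M$. If $\|\vartheta\|\le C/(2\xi M)$, then*
$$\|J_\theta(x)-J_0(x)\|\le\frac{3\xi M^2\|\vartheta\|}{C}.$$

*Proof.* For $1\le l\le L-1$, we have $G_0^l=E$ and $h_0^l=(x,q^l(x),\mathbf 1,1/C)$, where
$$q^1(x)=\sigma\big(\omega^1(x/C,1)\big),\qquad q^l(x)=\sigma\big(\omega^l(x,1)\big)\quad(l\ge2).$$
Thus $\|h_0^l\|\le\xi U_l$ for $0\le l\le L-1$, and (1) gives $\|J_0(x)\|\le\xi M$.

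Put $\Delta^l=[W^l-W_0^l,\ b^l-b_0^l]$. By the Cauchy–Schwarz inequality,
$$\alpha:=\sum_{l=1}^LU_{l-1}\|\Delta^l\|\le M\sqrt L\,\|\theta-\theta_0\|=\frac{M\|\vartheta\|}C\le\frac1{2\xi}.$$
Since $\xi\ge\sqrt2$, we have $e^\alpha-1\le\frac32\alpha$ and $e^{2\alpha}-1\le3\alpha$.

Let $\Pi$ be the diagonal projection that removes the feature neuron. For $2\le l\le L-1$,
$$W_0^l\Pi=W_0^l,\qquad\Pi W_0^l=\Pi,\qquad EW_0^l=E,\qquad\|W_0^l\|\le U_l .\tag{5}$$

*Forward pass.* Let $z^l=(\sigma(f^l)-\sigma(f_0^l))/C$ and $z^0=0$. Then
$$(f^l-f_0^l)/C=W_0^lz^{l-1}+\Delta^lh^{l-1}.\tag{6}$$
Set $S_l=\sum_{j\le l}\|\Delta^jh^{j-1}\|$. The ReLU is 1-Lipschitz in each coordinate, so (5), (6), and induction give $\|\Pi z^l\|\le S_l$ and $\|z^l\|\le U_lS_l$. Hence $\|h^l\|\le U_l(\xi+S_l)$, and
$$\xi+S_l\le(\xi+S_{l-1})(1+U_{l-1}\|\Delta^l\|).$$
Therefore
$$S_l\le\xi(e^\alpha-1),\qquad\|h^l-h_0^l\|\le\xi U_l(e^\alpha-1),\qquad\|h^l\|\le\xi U_le^\alpha .\tag{7}$$
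In particular $S_l\le3/4$. Every output-channel entry of $h^l$ is thus at least $1/4$, which gives $ED^l=E$. We assume nothing about the other gates.

*Backward pass.* Let $H^l=G^l-G_0^l$, so $H^L=0$. Since $G_0^{l+1}W_0^{l+1}D^l=ED^l=G_0^l$,
$$H^l=H^{l+1}W_0^{l+1}D^l+G^{l+1}(W^{l+1}-W_0^{l+1})D^l .$$
Unrolling gives
$$H^l=\sum_{j=l+1}^LG^j(W^j-W_0^j)\,T_l^j,\qquad T_l^j=D^{j-1}W_0^{j-1}D^{j-2}\cdots W_0^{l+1}D^l,\tag{8}$$
where $T_l^{l+1}=D^l$.

A diagonal matrix $D$ commutes with $\Pi$, so (5) implies
$$W_0^iDW_0^{i-1}=W_0^iD\Pi W_0^{i-1}=W_0^iD\Pi=W_0^iD .$$
All weight matrices in $T_l^j$ except the first can thus be deleted, and $\|T_l^j\|\le U_{j-1}$. Consequently $\|H^l\|\le\sum_{j>l}(1+\|H^j\|)U_{j-1}\|\Delta^j\|$. Backward induction gives
$$1+\|H^l\|\le\prod_{j>l}(1+U_{j-1}\|\Delta^j\|)\le e^\alpha .\tag{9}$$

*Conclusion.* By (7) and (9), block $l$ of $\sqrt L\,(J_\theta-J_0)$ has norm at most
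$$\|H^l\|\|h^{l-1}\|+\|h^{l-1}-h_0^{l-1}\|\le\xi U_{l-1}(e^{2\alpha}-1)\le3\alpha\xi U_{l-1}.$$
Summing the squares gives $\|J_\theta-J_0\|\le3\alpha\xi M$, as required. ∎

### B.2 Proof of Theorem 1

If $A_T=0$, nothing moves. Otherwise, take $\kappa=\xi M$ and $R=3\xi MA_T$. The assumption on $C$ gives $R\le C/(3\xi M)$. By Lemma 8, the network is $(R,\epsilon)$-stable with
$$\epsilon=9\xi^2M^3A_T/C\le M\le\kappa .$$
Lemma 6(b) proves the first claim.

At initialization,
$$\tilde\Theta_0(x,x')=\frac1L\sum_{l=0}^{L-1}\langle h_0^l(x),h_0^l(x')\rangle\,I_m .\tag{10}$$
The summands with $l\ge2$ are i.i.d. They have mean $k_\infty(x,x')+C^{-2}$ and a finite variance that does not depend on $L$ or $C$. The other two summands are $O_p(1)$ when $C\ge1$. Chebyshev's inequality gives $\tilde\Theta_0=k_\infty I_m+O_p(C^{-2}+L^{-1/2})$, which proves the second claim. ∎

**The convolutional network.** The proof of Lemma 8 is unchanged if there are several feature neurons, so that $u^l$ is a matrix and $v^l$ a vector. Writing each convolution as a matrix turns the network of Lee et al. (2022, Section 4), before pooling, into an MLP of this form with $M=O_p(1)$.

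The map from its filters and biases to the MLP parameters is linear and acts layer by layer, so its norm is bounded independently of $L$. The final pooling is also linear. Lemma 8 therefore holds for the convolutional network with constants depending on the image size, and the argument above gives a change of $O_p(1/C_L)$.

### B.3 Proof of Theorem 2

*Positive definiteness.* We use the usual argument based on kinks, as in Du et al. (2019). If $a^\top Ka=0$, then $\sum_ia_i\sigma(ux_i+v)=0$ for almost every $(u,v)$, and hence for all $(u,v)$ by continuity. Choose $u$ such that the numbers $ux_i$ are distinct. The slope in $v$ jumps by $a_i$ at $v=-ux_i$, so $a=0$.

*Concentration.* There is $c_0=c_0(\rho,\beta)\ge1$ with $\mathbb E\exp(U_l^2/c_0)\le2$ for all $l$. It does not depend on $d$, by Jensen's inequality applied to the average of $d$ squared Gaussians. Markov's inequality gives
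$$\Pr[M^2>2c_0]\le2^Le^{-2L}\le e^{-L}.$$

For $2\le l\le L-1$, let
$$Z_l=\tfrac1N\big[x_i^\top x_j+m+q^l(x_i)q^l(x_j)\big]_{i,j}.$$
These matrices are independent and positive semidefinite, with mean $K$ and trace at most $\xi^2U_l^2$. In particular, $\|K\|\le c_0\xi^2$ and $\chi\ge1/c_0$.

Set $V=2c_0\log(16c_0\chi)$ and $Z_l'=Z_l1\{U_l^2\le V\}$. Then
$$\|\mathbb EZ_l'-K\|\le\xi^2\,\mathbb E\big[U_l^21\{U_l^2>V\}\big]\le4c_0\xi^2e^{-V/(2c_0)}=\lambda/4 .$$

We use the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1) in the following form. Consider independent positive semidefinite $N\times N$ matrices of norm at most $b$, whose expected sum has smallest eigenvalue at least $\mu$. Their sum has smallest eigenvalue at least $\mu/2$, except with probability at most $Ne^{-\mu/(8b)}$.

For $L\ge6$, it applies to the $Z_l'$ with $b=\xi^2V$ and $\mu=L\lambda/2$. By (10),
$$\Pr\big[\mathbf J_0\mathbf J_0^\top\not\succeq\tfrac\lambda4I\big]\le Ne^{-L/(16\chi V)}.$$
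For large enough $c_\star$, the depth condition implies $L\ge6$ and makes the two failure probabilities sum to at most $\tau$.

*Training.* On the remaining event, take $s^2=\lambda/4$, so that $s\le\kappa_0\le\xi M$. If $c_\star\ge648c_0$, then $C\ge81\xi^2M^2Y/s^2$. This implies
$$\frac{3Y}s\le\frac C{2\xi M},\qquad\epsilon:=\frac{9\xi M^2Y}{sC}\le\frac s9 .$$
By Lemma 8, the network is $(3Y/s,\epsilon)$-stable. The step size condition gives $\eta\le1/(3\kappa_0^2)$ and $\eta\|K\|\le1$. Lemma 7(a) now proves the finite-depth claims.

If $L,C_L\to\infty$, this event has probability tending to one. Lemma 7(b), applied to the training inputs together with $x$, has $\epsilon=O(1/C_L)$ and $\epsilon_0=O_p(C_L^{-2}+L^{-1/2})$. This proves the uniform estimate. Letting $t\to\infty$ gives the last statement. ∎

### B.4 Proof of Theorem 3

We keep the notation of Lemma 8. Constants in $O(\cdot)$ depend only on $C_0$, $M_0$, $B$, $m$, and the labels. In particular, $\xi$ and $1/C$ are $O(1)$.

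For small $\|\vartheta\|$, Lemmas 8 and 6(a) give $J_\theta=J_0+O(\|\vartheta\|)$ and $f_\theta(x_i)=O(\|\vartheta\|)$. By (2), for small $t$,
$$\vartheta=\frac tN\sum_iJ_0(x_i)^\top y_i+O(t^2).$$
Thus $\alpha=O(t/C)$, and $\Delta^l=\Delta_+^l+\Delta_{\rm err}^l$ with
$$\Delta_+^l=\frac t{LCN}\sum_i(G_0^l)^\top y_i\,h_0^{l-1}(x_i)^\top,\qquad\sum_lU_{l-1}\|\Delta^l_{\rm err}\|=O(t^2/C).$$

Define $\phi_l=\langle h_0^{l-1},h^{l-1}-h_0^{l-1}\rangle$ and $\gamma_l=\operatorname{tr}(H^l(G_0^l)^\top)$ at the input $x$. By (1), the Frobenius inner product satisfies
$$\langle J_0,J_\theta-J_0\rangle=\frac1L\sum_{l=1}^L\big(m\phi_l+\gamma_l\|h_0^{l-1}\|^2+\phi_l\gamma_l\big).\tag{11}$$
By (7) and (9), $\phi_l\gamma_l=O(U_{l-1}^2t^2/C)$.

*Forward terms.* In each hidden layer, $\Delta_+^lh^{l-1}$ is entrywise nonnegative and supported on the output channel. Let $S'=\sum_l\|\Delta_{\rm err}^lh^{l-1}\|$, which is $O(t^2/C)$ by (7).

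Recursion (6) shows that the input channel of $h^l$ moves by at most $S'$, the feature neuron moves by at most $U_lS'$, and each output-channel entry decreases by at most $S'$. Since $h_0^l$ is nonnegative, $\phi_l\ge-O(U_{l-1}^2t^2/C)$.

*Backward terms.* The output-channel gates are open, so $T_l^jE^\top=E^\top$. For $l<L$, equation (8) gives
$$H^lE^\top=\sum_{j>l}G^j(W^j-W_0^j)E^\top .$$
Replacing $G^j$ by $G_0^j$ costs $O(\alpha^2)$, and dropping $\Delta^j_{\rm err}$ costs $O(t^2/C)$. Each remaining summand equals $\frac t{LCN}\sum_iy_i\mathbf 1^\top$. Hence, for all $l\le L$,
$$\gamma_l=\frac{L-l}L\cdot\frac{\bar yt}C+O(t^2/C).$$

*Conclusion.* We have $\|h_0^{l-1}\|^2\ge m$ for $l\ge2$, and $\sum_{l=2}^L(L-l)/L^2\ge1/9$ for $L\ge3$. By (11),
$$\operatorname{tr}\tilde\Theta_t(x,x)-\operatorname{tr}\tilde\Theta_0(x,x)\ge2\langle J_0,J_\theta-J_0\rangle\ge\frac{2m\bar yt}{9C}-O(t^2/C).$$
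Dividing by $m$ and choosing $t_0$ small proves the inequality.

If $C_L\to\infty$, Theorems 1 and 2 give a time-independent limit. Otherwise, $C_L$ has a finite limit along a subsequence. If this limit is positive, the inequality applies with probability tending to one for suitable $C_0$ and $M_0$, and it excludes a time-independent limit. If the limit is zero, (10) gives $\tilde\Theta_0(x,x)\succeq C_L^{-2}I_m$, which diverges. ∎

## C Proof of Theorems at the minimum width

### C.1 Piecewise linear maps with one spare neuron

The two-neuron construction below follows Park et al. (2021). We additionally need its pre-activations to be nonzero.

**Lemma 9.** *Let $\psi$ be continuous and piecewise linear on $[0,b]$, with breakpoints among $0=t_0<t_1<\dots<t_p$. An MLP of width $m+1$ computes $z\mapsto(\psi(z_1),\dots,\psi(z_m))$ on $[0,b]^m$. All its hidden pre-activations are nonzero whenever no $z_i$ belongs to $\{t_0,\dots,t_p\}$.*

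*Proof.* First let $m=1$, and write $\psi(z)=\psi(0)+\sum_{i=0}^p\gamma_i\sigma(z-t_i)$. For a constant $\Lambda$, define layers of two neurons by
$$\begin{aligned}a_0&=\sigma(z),&s_0&=\sigma(\psi(0)+\Lambda),\\a_i&=\sigma(a_{i-1}-t_i+t_{i-1}),&s_i&=\sigma(s_{i-1}+\gamma_{i-1}a_{i-1}).\end{aligned}$$
By induction, $a_i=\sigma(z-t_i)$. Its pre-activation is either $z-t_i$ or $t_{i-1}-t_i$, so it is nonzero away from the breakpoints. For large $\Lambda$, every $s_i$ is positive on $[0,b]$, and $\psi(z)=s_p+\gamma_pa_p-\Lambda$.

For general $m$, process the coordinates one after another, merging consecutive affine maps. Carry each of the other $m-1$ values in one neuron, shifted by a constant large enough to keep it positive. ∎

### C.2 Proof of Theorem 4

Let $J_j^*$ have the shape of (1), with block $L^{-1/2}\Phi_{jr}I_m\otimes(c_j\mathbf 1,1)^\top$ at each layer of run $r$ and zero blocks elsewhere. Then
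$$J_i^*(J_j^*)^\top=(1+mc_ic_j)\sum_{r=1}^P\frac{\ell_r}L\Phi_{ir}\Phi_{jr}\,I_m .\tag{12}$$

**Lemma 10.** *For each $n$ there is $\Lambda_n$, independent of $L$, $C$, and $\zeta$, with the following property. If $L,C\ge\Lambda_n$, $\|\vartheta\|\le n$, and $x$ is good with index $j$, then*
$$\|J_\theta(x)-J_j^*\|\le\Lambda_n\big(C^{-1}+L^{-1/2}\big).$$

*Proof.* Constants in $O(\cdot)$ may depend on $n$, the encoder, and the connectors. They are uniform over the bounded ranges of $x$ and $\zeta$. With $\Delta^l$ as before,
$$\sum_l\|\Delta^l\|\le\sqrt L\,\|\theta-\theta_0\|\le n/C .$$

*Forward pass.* Inside a run, the deviation $\varepsilon_l=\|\sigma(f^l)-c_j\mathbf 1\|$ satisfies
$$\varepsilon_l\le\|f^l-c_j\mathbf 1\|\le\varepsilon_{l-1}+\|\Delta^l\|\big(\varepsilon_{l-1}+\sqrt{m+1}\big).$$
The quantity $\varepsilon_l+\sqrt{m+1}$ therefore grows by a factor of at most $e^{n/C}$ over the whole run. A deviation of $O(1/C)$ at the start remains $O(1/C)$ throughout.

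There are only $P$ runs and $L_n$ other layers. Each of the other hidden layers is jointly Lipschitz in its input and parameters on bounded sets. Hence every hidden pre-activation moves by $O(1/C)$.

After the encoder, the initial hidden pre-activations at good inputs take finitely many values, independent of $L$, $C$, and $\zeta$. They are nonzero, by Lemma 9 and because $c_j>0$. For large $C$, none of these gates changes.

*Backward pass.* In a run, all gates are open, and any product of consecutive weight matrices is within $e^{n/C}-1$ of $I_m$. The input-output Jacobian of connector $r$ is $\psi_r'(c_j)I_m+O(1/C)$, where the last connector is divided by $C$. For a layer $l$ of run $r$, equation (4) gives
$$G^l/C=\prod_{r'=r}^P\psi'_{r'}(c_j)\,I_m+O(1/C)=\Phi_{jr}I_m+O(1/C).$$
For every other layer, $G^l/C=O(1)$, whatever the encoder gates are.

*Conclusion.* Block $l$ of (1) equals $L^{-1/2}(G^l/C)\otimes(Ch^{l-1})^\top$. In a run, it differs from the corresponding block of $J_j^*$ by $O(L^{-1/2}C^{-1})$. Each of the $L_n$ other blocks is $O(L^{-1/2})$. Summing the squares proves the lemma. ∎

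*Proof of Theorem 4.* For fixed $n$, we have $\ell_r/L\to1/P$ as $L\to\infty$. The conditions
$$L,C_L\ge\Lambda_n,\qquad\Lambda_n\big(C_L^{-1}+L^{-1/2}\big)\le\frac1n,\qquad\max_{i,j}\Big|\sum_r\Big(\frac{\ell_r}L-\frac1P\Big)\Phi_{ir}\Phi_{jr}\Big|\le\frac1n$$
therefore hold for all large $L$. Let $n(L)$ be the largest $n\le L$ for which they hold and $L\ge L_n+P$. This is defined for large $L$, and $n(L)\to\infty$.

Let $X$ consist of the training inputs, $x$, and $x'$. For large $L$, we have $X\subset[0,n]^d$, and all points of $X$ are good with probability at least $1-|X|/n$. We work on this event.

By (4), $f_{\theta_0}=0$ on $X$. By Lemma 10, the network is $(n,2/n)$-stable on $X$, and each $J_0(x)$ is within $1/n$ of the corresponding $J_j^*$. Equations (3) and (12), the bound $c_j\le1/n$, and the continuity of $k$ give
$$\|\tilde\Theta_0-kI_m\|\le\epsilon_0\quad\text{on }X\times X$$
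for a deterministic sequence $\epsilon_0\to0$. In particular, $\kappa$ can be taken to be a positive constant.

If $A_T=O_p(1)$, then $2\kappa A_T<n$ with probability tending to one. Lemma 6(b) proves (a).

For (b), note that $\mathbf J_0\mathbf J_0^\top\to K\otimes I_m$ and $\kappa_0^2\to\max_ik(x_i,x_i)\ge\|K\|$. For large $L$, all hypotheses of Lemma 7 hold with $s^2=\lambda/4$ and $\epsilon=2/n$. Its two conclusions prove (b). ∎

### C.3 An obstruction at width $m$

The following statement holds for all parameter values, so it does not depend on the training algorithm.

**Lemma 11.** *Let $k$ be strictly positive definite, and let $N=m+2$. There are distinct inputs $x_1,\dots,x_N\in(0,\infty)^d$, labels $y_1,\dots,y_N$, and $\epsilon>0$ such that no ReLU MLP of width at most $m$, at any depth and scale, satisfies*
$$\|f_\theta(x_j)-y_j\|\le\epsilon\quad\text{and}\quad\|\tilde\Theta_\theta(x_i,x_j)-k(x_i,x_j)I_m\|\le\epsilon\qquad\text{for all }i,j.\tag{13}$$

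*Proof.* Choose distinct collinear inputs, and let $\Gamma=[k(x_i,x_j)]_{i,j}$. Since $\Gamma$ is invertible, at most one of its rows is constant. Number the inputs so that rows $2,\dots,N$ are not constant.

Each of these rows defines a nonzero linear functional on the hyperplane $\{\mu:\sum_j\mu_j=0\}$. The conditions $\mu_2,\dots,\mu_N>0$ define a nonempty open subset of that hyperplane. After rescaling, we can therefore choose $\mu$ with
$$\mu_1=-1,\qquad\mu_2,\dots,\mu_N>0,\qquad\sum_j\mu_j=0,\qquad(\Gamma\mu)_i\ne0\quad(i\ge2).$$
Let $y_2,\dots,y_N$ be the vertices of a nondegenerate simplex in $\mathbb R^m$, and let $y_1=\sum_{j\ge2}\mu_jy_j$.

Suppose (13) holds with $\epsilon$ small. Then $f_\theta(x_2),\dots,f_\theta(x_N)$ also form a nondegenerate simplex, with $f_\theta(x_1)$ in its interior. Barycentric coordinates give a vector $\mu'$ with
$$\mu_1'=-1,\qquad\sum_j\mu_j'=0,\qquad\sum_j\mu_j'f_\theta(x_j)=0 .$$
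As $\epsilon\to0$, we have $\mu'\to\mu$, uniformly over networks satisfying (13).

*Case 1: every gate is open at every $x_j$.* The matrices $G^l$ do not depend on $j$, and each $h^l(x_j)$ is a common affine function of $x_j$. Collinearity gives a fixed $a\ne0$ with $\sum_ja_j=0$ and $\sum_ja_jx_j=0$. Then $\sum_ja_jJ_\theta(x_j)=0$, and (13) implies $\|\Gamma a\|_\infty\le\epsilon\|a\|_1$. This is false for small $\epsilon$.

*Case 2: some gate is closed.* Let $l$ be the last hidden layer with a closed gate, say neuron $p$ at input $x_i$. For all $j$,
$$f_\theta(x_j)=Q\,\sigma(f^l(x_j))+b,\qquad Q=W^L\cdots W^{l+1},$$
with a common vector $b$. The outputs affinely span $\mathbb R^m$, so $Q$ has rank $m$. Layer $l$ has at most $m$ neurons, so $Q$ is square and invertible.

Let $\nu^\top=e_p^\top Q^{-1}$, where $e_p$ is the $p$-th coordinate vector. Then
$$\nu^\top f_\theta(x_j)=\sigma(f_p^l(x_j))+\nu^\top b$$
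attains its minimum over $j$ at $j=i$. A nonzero linear functional cannot attain its minimum over a simplex at an interior point, so $i\ne1$.

We now split the blocks of (1) at layer $l$.

- We have $\nu^\top G^l(x_i)=e_p^\top D^l(x_i)=0$. By the recursion for $G$, blocks $1,\dots,l$ of $\nu^\top J_\theta(x_i)$ vanish.
- Invertibility of $Q$ gives $\sum_j\mu_j'h^l(x_j)=0$. All later gates are open, so $\sum_j\mu'_jh^{l'}(x_j)=0$ for $l\le l'\le L-1$, and $G^{l'}(x_j)$ is independent of $j$ for $l'>l$. Hence blocks $l+1,\dots,L$ of $\sum_j\mu_j'J_\theta(x_j)$ vanish.

Together these give $\nu^\top\sum_j\mu_j'\tilde\Theta_\theta(x_i,x_j)=0$. By (13), $|(\Gamma\mu')_i|\le\epsilon\|\mu'\|_1$. For small $\epsilon$, this contradicts $\min_{i\ge2}|(\Gamma\mu)_i|>0$. ∎

### C.4 Proof of Theorem 5

*The bound $w\ge m+1$.* Take the training set and the number $\epsilon$ from Lemma 11. Since $\lambda>0$, there is a finite $t$ with $\|F_t(x_j)-y_j\|\le\epsilon/2$ for all $j$. By assumption, $\theta(t)$ satisfies (13) with probability tending to one. Lemma 11 gives $w>m$.

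*The bound $w\ge d$.* Suppose $w<d$, and fix any training set. Let $\Omega=[1,5]^d$ and $\Omega'=[2,4]^d$. Fubini's theorem and dominated convergence give
$$\mathbb E\int_{\Omega\times\Omega}\min\big(1,\|\tilde\Theta_0(x,x')-k(x,x')I_m\|\big)\,dx\,dx'\to0 .$$
Choose one realization of each initialization so that the integrals themselves tend to zero. For the $n$-th of these networks, choose a unit vector $v_n\in\ker W_0^1$. Passing to a subsequence, we may assume $v_n\to v$.

Translating the input along $v_n$ changes no pre-activation. Only $h^0$ changes in (1), and it changes affinely. Therefore
$$\tilde\Theta_0(x+v_n,x')-2\tilde\Theta_0(x,x')+\tilde\Theta_0(x-v_n,x')=0 .$$
Since $\Omega'\pm v_n\subset\Omega$, the same second difference of $k$ tends to zero in measure on $\Omega'\times\Omega$. By continuity,
$$k(x+v,x')-2k(x,x')+k(x-v,x')=0\qquad(x\in\Omega',\ x'\in\Omega).$$
The kernel matrix of the three distinct points $x-v$, $x$, and $x+v$ is then singular. This contradicts strict positive definiteness. ∎
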